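\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}

\title{\LARGE\bf Sharp Plant-Independent Stopping Tolerances for Convex Linear MPC\\ and an Iteration Lower Bound for All Cold-Started Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteration budgets that certify the stability of real-time model predictive control (MPC) usually involve constants that must be computed for each plant. This paper determines how inexact the solver may be when no such constant is available. Consider nominal linear MPC with convex state and input constraints, standard terminal conditions, and horizon $N$. Let the solver return feasible plans whose optimality gap is at most $\epsilon$ times the quadratic running cost of the optimal plan. We prove that this stabilizes every such design if and only if $\epsilon<\sin^2\frac{\pi}{4N+2}$. For the Riccati terminal penalty without a terminal constraint, the sharp threshold is $1/(4N)$ on a sublevel set of the value function, and we also find the exact worst-case performance loss. As a consequence, $O(\sqrt\chi\log(N+1))$ accelerated projected gradient steps per sample suffice, where $\chi$ is the curvature of the cost relative to the input weight. Under the standard terminal conditions this order is optimal: for $\chi\ge67$ we construct one linear-quadratic problem that defeats every cold-started method whose iterates lie in the span of its gradients and whose budget is smaller by a constant factor.
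\end{abstract}

\section{Introduction}

Model predictive control (MPC) computes a plan over a finite horizon at each sampling instant and applies its first input. The classical stability theory assumes that the plan is optimal~\cite{Mayne2000}. In real time, an iterative solver is interrupted after a fixed number of iterations, and the designer has to know how many are enough.

Sufficient budgets are available for many individual solvers. An interior-point method is treated in~\cite{McGovern1999}, a dual accelerated gradient method in~\cite{Rubagotti2014}, warm-started projected gradient methods in~\cite{Liao2022,Karapetyan2023}, and a parallel scheme in~\cite{Shi2022}. The tests in~\cite{Giselsson2014,Pavlov2019} instead monitor the optimization error online. The iteration counts of~\cite{Wu2023,Wu2025} do not depend on the data, but they certify a prescribed accuracy rather than stability. Fedorov\'a et al.~\cite{Fedorova2023} asked for one criterion that covers many solvers. For a method with linear convergence factor $\kappa$ they proposed
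\[
\overline m>\log(2\bar\eta_1\gamma+2\bar\eta_2\gamma^2)/\log(1/\kappa),
\]
where $\bar\eta_1,\bar\eta_2,\gamma$ describe the value function and the optimal control law. They left two problems open: removing the exhaustive offline computation of these constants, and including state constraints. Table~\ref{tab:summary} summarizes these approaches.

Behind those problems lie two basic questions. Which solver accuracy guarantees stability for \emph{every} plant? How many iterations does \emph{any} gradient method need? Our contribution is threefold.

(i) We classify the criteria that bound the optimality gap of a feasible plan by a weighted sum of the predicted stage costs. Under standard terminal conditions, such a criterion stabilizes every convex linear MPC design if and only if the weights satisfy a discrete Hardy inequality (Theorems~\ref{thm:main} and~\ref{thm:sharp}). For the Riccati design of~\cite{Fedorova2023} and nonincreasing weights, we find the sharp threshold and the exact worst-case loss on a sublevel set.

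(ii) We convert the tolerance into fixed budgets. For example, cold-started projected gradient descent stabilizes the Riccati design on that sublevel set whenever
\begin{equation}\label{eq:headline}
\overline m>\log(4N+1)/\log(1/\kappa),\qquad\kappa=1-1/\chi .
\end{equation}
The plant enters only through $\chi$, which the solver already needs for its step size.

(iii) Under standard terminal conditions, we prove that $\Omega(\sqrt\chi\log(N+1))$ iterations are necessary for every cold-started gradient-span method (Theorem~\ref{thm:lower}). The same holds for every fixed-coefficient method with an unshifted warm start (Theorem~\ref{thm:warm}). A restarted fast gradient method attains this order. Classical lower bounds~\cite{Nesterov2004} concern the accuracy of one solve and do not imply a loss of stability.

\begin{table}[htbp]
\centering\scriptsize
\renewcommand{\arraystretch}{1.2}
\caption{Selected stopping criteria with a stability guarantee.}
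\label{tab:summary}
\begin{tabular}{|cccc|}
\hline
Reference & Solver & Budget depends on & Statement\\
\hline\hline
\cite{McGovern1999,Rubagotti2014,Liao2022,Karapetyan2023,Shi2022} & specific & plant constants & sufficient\\
\cite{Giselsson2014,Pavlov2019} & specific & online test & sufficient\\
\cite{Fedorova2023} & linearly convergent & $\kappa,\bar\eta_1,\bar\eta_2,\gamma$ & sufficient\\
this paper & any with~\eqref{eq:solver} & solver rate, $N$ & sharp tolerance\\
\hline
\end{tabular}
\end{table}

\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_Q^2=x^\top Qx$. Vectors in $\mathbb R^N$ are indexed from $0$. The unit vectors are $e_0,\dots,e_{N-1}$, and $\one$ is their sum. Subscripts denote predicted time, and the argument $t$ denotes real time. Logarithms are natural unless a base is shown.

\section{Preliminaries}

Consider the plant $x(t+1)=Ax(t)+Bu(t)$ and the MPC problem
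\begin{equation}\label{eq:mpc}
V_N(x)=\min_uJ(u;x),\quad
J=\sum_{k=0}^{N-1}\ell(x_k,u_k)+V_{\rm f}(x_N),
\end{equation}
where $x_0=x$, $x_{k+1}=Ax_k+Bu_k$, and
\[
\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+\varphi(x,u).
\]
The functions $\varphi$ and $V_{\rm f}$ may take the value $+\infty$, so they encode hard as well as soft constraints. A plan $u$ is feasible if $J(u;x)<\infty$. We write $V=V_N$ and $V_0=V_{\rm f}$.

\begin{assumption}\label{as:1}
The data of~\eqref{eq:mpc} satisfy:
\begin{itemize}
\item $Q\succeq0$, $(A,Q^{1/2})$ is detectable, and $R\succeq I$;
\item $\varphi$ and $V_{\rm f}$ are closed, convex, nonnegative, and zero at the origin;
\item $V(x)\to0$ as $x\to0$ through feasible states.
\end{itemize}
\end{assumption}
Any $R\succ0$ is brought to $R\succeq I$ by scaling the cost. Every feasible state has a unique optimal plan $u^\star$.

\begin{assumption}\label{as:2}
One of the following designs is used.
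\begin{itemize}
\item[(T)] \emph{Standard terminal conditions.} Whenever $V_{\rm f}(x)<\infty$, some $u$ satisfies $\ell(x,u)+V_{\rm f}(Ax+Bu)\le V_{\rm f}(x)$. We then set $\bar V=\infty$.
\item[(R)] \emph{Riccati penalty.} $V_{\rm f}(x)=\|x\|_P^2$, where $P$ is the stabilizing solution of the Riccati equation. The level $\bar V\in(0,\infty]$ is such that $V_N(x)=V_{N-1}(x)$ whenever $V_{N-1}(x)<\bar V$.
\end{itemize}
\end{assumption}

Under (R), $\varphi\ge0$ gives $V_0\le V_1\le\dots\le V_N$. A valid level follows from the argument of~\cite{Limon2006}. Let $u=Kx$ be the LQR law, let $\varphi(x,Kx)=0$ whenever $\|x\|_P^2\le c$, and let $Q\succeq\eta P$ with $\eta\ge0$. Then $\bar V=c+(N-1)\eta c$ is admissible. Indeed, an optimal $(N-1)$-step trajectory of smaller cost must visit this invariant ellipsoid. From there, the LQR law is optimal and has the same cost for every horizon.

For a plan $u$, define $w_k=(Q^{1/2}x_k,R^{1/2}u_k)$, so that $\|w_k\|^2$ is its quadratic stage cost. At time $t$ the solver returns a plan $\hat u(t)$, and $u(t)=\hat u_0(t)$ is applied. Let $\hat w_k(t)$ and $w_k^\star(t)$ belong to the returned and the optimal plan, and put
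\[
g(t)=J(\hat u(t);x(t))-V(x(t)),\quad\ell(t)=\ell(x(t),u(t)).
\]

\begin{proposition}\label{prop:basic}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Every feasible plan satisfies
\begin{equation}\label{eq:growth}
J(u;x)-V(x)\ge\textstyle\sum_{k=0}^{N-1}\|w_k-w_k^\star\|^2 .
\end{equation}
If $J(\hat u(t);x(t))<\bar V$, then
\begin{equation}\label{eq:descent}
V(x(t+1))+\ell(t)+\Delta(t)\le V(x(t))+g(t),
\end{equation}
where $\Delta(t)=\sum_{k=1}^{N-1}\|\hat w_k(t)-w^\star_{k-1}(t+1)\|^2$ under (T), and $\Delta(t)=0$ under (R).
\end{proposition}

\begin{proof}
The stacked vector $w$ is affine in $u$, and $J-\|w\|^2$ is convex. For $0<\sigma<1$, evaluating $J$ at $u^\star+\sigma(u-u^\star)$ gives
\[
V\le(1-\sigma)V+\sigma J(u;x)-\sigma(1-\sigma)\|w-w^\star\|^2 .
\]
Subtract $V$, divide by $\sigma$, and let $\sigma\to0$ to obtain~\eqref{eq:growth}.

Under (T), shift $\hat u(t)$ and append the terminal input. This plan costs at most $J(\hat u(t);x(t))-\ell(t)$ at $x(t+1)$, and applying~\eqref{eq:growth} to it gives~\eqref{eq:descent}. Under (R), the shifted plan shows $V_{N-1}(x(t+1))\le J(\hat u(t);x(t))-\ell(t)<\bar V$. The left side therefore equals $V(x(t+1))$.
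\end{proof}

The usual analysis discards $\Delta$ and requires $g(t)$ to be a fraction of $\ell(t)$. An a priori solver bound, however, scales with the size of the whole plan. Comparing that size with $\ell(t)$ is what introduces plant constants such as $\gamma$. The next section avoids this comparison.

\section{Universal Stopping Criterion}

Fix weights $\epsilon_0,\dots,\epsilon_{N-1}\ge0$ and consider the criterion
\begin{equation}\label{eq:crit}
g(t)\le S(t):=\textstyle\sum_{k=0}^{N-1}\epsilon_k\|w_k^\star(t)\|^2 .
\end{equation}
To cover warm starts, we also use the weaker requirement
\begin{equation}\label{eq:cum}
\textstyle\sum_{t=0}^Tg(t)\le\sum_{t=0}^TS(t),\qquad T=0,1,\dots
\end{equation}
Under (T), let $\beta\ge0$ be the smallest number for which the discrete Hardy inequality
\begin{equation}\label{eq:hardy}
\sum_{k=0}^{N-1}\epsilon_k(d_0+\dots+d_k)^2\le\frac{\beta^2}4\|d\|^2
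\end{equation}
holds for all $d\in\mathbb R^N$. Under (R), we require $\epsilon_0\ge\dots\ge\epsilon_{N-1}$ and set
\begin{equation}\label{eq:betaR}
\beta=2\sqrt{\epsilon_0+\dots+\epsilon_{N-1}} .
\end{equation}
The lower triangular $N\times N$ matrix of ones has norm $1/(2\sin\frac\pi{4N+2})$, see~\cite{Fan1955}. Equal weights $\epsilon_k=\epsilon$ therefore give $\beta=\sqrt{\epsilon/\bar\epsilon}$, where
\begin{equation}\label{eq:thresholds}
\bar\epsilon=\sin^2\frac{\pi}{4N+2}\ \text{ under (T)},\quad
\bar\epsilon=\frac1{4N}\ \text{ under (R)}.
\end{equation}

The key observation is that each predicted stage is eventually either executed or revised. Both events are paid for by the value function, so the plans are bounded in total over time.

\begin{proposition}\label{prop:energy}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that $J(\hat u(t);x(t))<\bar V$ for all $t$ and that $G^2:=\sum_tg(t)<\infty$. With $J_0=V(x(0))$,
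\begin{equation}\label{eq:energy}
\Big(\sum_{t\ge0}S(t)\Big)^{1/2}\le\frac\beta2\Big(G+\sqrt{J_0+G^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $E=G+\sqrt{J_0+G^2}$. Summing~\eqref{eq:descent} gives
\begin{equation}\label{eq:budget}
\textstyle\sum_t\big(\|\hat w_0(t)\|^2+\Delta(t)\big)\le J_0+G^2 .
\end{equation}

First, consider (T). Set $w^\star_{-1}=0$ and $d_k(t)=w_k^\star(t)-w_{k-1}^\star(t+1)$. Then
\[
d_k(t)=\big[w_k^\star(t)-\hat w_k(t)\big]+\big[\hat w_k(t)-w^\star_{k-1}(t+1)\big].
\]
Summed over $t$ and $k$, the squared norms of the first bracket total at most $G^2$ by~\eqref{eq:growth}. Those of the second total at most $J_0+G^2$ by~\eqref{eq:budget}. Minkowski's inequality gives $\sum_{t,k}\|d_k(t)\|^2\le E^2$.

Now follow the successive predictions of one instant $\tau$. For $k\le\min(\tau,N-1)$, telescoping yields
\[
w_k^\star(\tau-k)=\textstyle\sum_{j=0}^kd_j(\tau-j).
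\]
Apply~\eqref{eq:hardy} to each component, padding with zeros if $\tau<N-1$, and sum over $\tau$. The result is $\sum_tS(t)\le\beta^2E^2/4$.

Secondly, consider (R). Fix $t$ and $1\le n\le N$. Form a plan at $x(t)$ from the applied inputs $u(t),\dots,u(t+n-1)$, followed by an optimal $(N-n)$-step plan. By $V_{N-n}\le V$ and~\eqref{eq:descent}, its cost is at most
\[
\sum_{k<n}\ell(t+k)+V(x(t+n))\le V(x(t))+\sum_{k<n}g(t+k).
\]
Hence~\eqref{eq:growth} gives
\[
\textstyle\sum_{k<n}\|w_k^\star(t)-\hat w_0(t+k)\|^2\le\sum_{k<n}g(t+k).
\]
Summing over $t$ and using Minkowski's inequality with~\eqref{eq:budget}, we obtain $\sum_t\sum_{k<n}\|w_k^\star(t)\|^2\le nE^2$. Multiply this by $\epsilon_{n-1}-\epsilon_n\ge0$, where $\epsilon_N=0$, and sum over $n$. This gives $\sum_tS(t)\le E^2\sum_k\epsilon_k=\beta^2E^2/4$.
\end{proof}

\begin{theorem}[Universal stopping criterion]\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, with nonincreasing weights under (R). Let $\beta<1$ and
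\[
\Gamma=\frac{(2-\beta)^2}{4(1-\beta)} .
\]
Suppose that $\Gamma V(x(0))<\bar V$ and that the solver satisfies~\eqref{eq:cum} for as long as~\eqref{eq:mpc} is feasible. Then~\eqref{eq:mpc} remains feasible, all hard constraints hold, and
\begin{equation}\label{eq:perf}
V(x(T))+\sum_{t<T}\ell(t)\le\Gamma\,V(x(0))\quad\text{for all }T.
\end{equation}
Moreover, $x(t)\to0$, and $\sup_t\|x(t)\|\to0$ as $x(0)\to0$. Under (T), this applies to every feasible initial state.
\end{theorem}

\begin{proof}
Put
\[
\bar G=\sqrt{(\Gamma-1)J_0}=\frac{\beta\sqrt{J_0}}{2\sqrt{1-\beta}} .
\]
The right side of~\eqref{eq:energy} is nondecreasing in $G$ and equals $\bar G$ at $G=\bar G$. We prove $\sum_{t<T}g(t)\le\bar G^2$ by induction on $T$. The case $T=0$ is trivial.

Assume the claim for $T$. Applying~\eqref{eq:descent} successively shows that $J(\hat u(t);x(t))\le J_0+\bar G^2=\Gamma J_0<\bar V$ for $t<T$, and that~\eqref{eq:perf} holds at $T$. In particular, $x(T)$ is feasible.

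Consider the auxiliary trajectory that uses the same plans before $T$ and optimal plans from $T$ on. Its value function does not increase after $T$, so Proposition~\ref{prop:energy} applies with $G\le\bar G$. The two trajectories have the same $S(t)$ for $t\le T$, because $S(t)$ depends only on $x(t)$. Thus~\eqref{eq:cum} and~\eqref{eq:energy} give $\sum_{t\le T}g(t)\le\bar G^2$, which completes the induction.

Finally, choose $F$ such that $A-FQ^{1/2}$ is Schur, and write
\[
x(t+1)=(A-FQ^{1/2})x(t)+FQ^{1/2}x(t)+Bu(t).
\]
By~\eqref{eq:perf}, the last two terms have energy $O(J_0)$. Hence $\sum_t\|x(t)\|^2\le C(\|x(0)\|^2+J_0)$, with $C$ independent of $x(0)$. The remaining claims follow from Assumption~\ref{as:1}.
\end{proof}

For $N=1$, the condition $\beta<1$ permits a relative error below $1/2$. This is the factor in the classical gain margin of the continuous-time LQR~\cite{Safonov1977}. We next show that the condition cannot be relaxed for any horizon or any weights.

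\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $N$ and the weights.
\begin{itemize}
\item[(a)] Let $\beta\ge1$ in~\eqref{eq:hardy}. There is a single-input problem satisfying Assumption~\ref{as:1} and (T) for which plans satisfying~\eqref{eq:crit} keep the state at a nonzero point forever.
\item[(b)] Let $\beta$ be given by~\eqref{eq:betaR}. If $\beta>1$, there is a scalar unconstrained problem satisfying Assumption~\ref{as:1} and (R) for which plans satisfying~\eqref{eq:crit} make the state diverge. If $\beta<1$, the factor $\Gamma$ in~\eqref{eq:perf} cannot be lowered over these problems.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $d\ne0$ attaining equality in~\eqref{eq:hardy}, and put $a_k=d_0+\dots+d_k$. Taking absolute values and sorting $d$ in decreasing order does not decrease the left side. After scaling, we may thus assume that $d\ge0$, $d_0>0$, $a_{N-1}=1$, and
\begin{equation}\label{eq:extremal}
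\textstyle\|d\|^2/4\le\sum_k\epsilon_ka_k^2 .
\end{equation}
Put $h=d_0/2$ and $\hat a=a-d/2$. Then $\hat a_0=h$, and all other entries of $a$ and $\hat a$ lie in $[2h,1]$.

Take the state $(\xi,z)\in\mathbb R\times\mathbb R^N$, put $\delta=1/(4N)$, and let
\begin{gather*}
\xi^+=\xi-\delta(z_0-h\xi),\qquad z^+=(z_1,\dots,z_{N-1},u),\\
\ell=(z_0-h\xi)^2+u^2 .
\end{gather*}
The only nonzero eigenvalue has the eigenvector $(1,0)$, so detectability holds.

Consider the two orbits of the feedback $u=\xi$ that start at $(1,a)$ and $(1,\hat a)$. Their points satisfy
\begin{equation}\label{eq:orbit}
0<\xi\le1,\qquad2h\xi\le z_k\le2\xi,
\end{equation}
except that $z_0=h$ at $(1,\hat a)$. Indeed, as long as this holds, $1-2\delta\le\xi^+/\xi\le1$. Each entry of $z$ is created with a value in $[2h\xi,\xi]$ and stays for at most $N$ steps. Since $(1-2\delta)^N\ge1/2$, the bounds persist. Away from $(1,\hat a)$ we have $\xi^+\le(1-\delta h)\xi$, so both orbits tend to zero.

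Let $\mathbb X_{\rm f}$ be the closed convex hull of the two orbits. It contains the origin and is invariant under $u=\xi$. Define
\[
V_{\rm f}(\xi,z)=\frac{7\xi}{\delta h}-2a^\top z\quad\text{on }\mathbb X_{\rm f},
\]
and $V_{\rm f}=\infty$ elsewhere. By~\eqref{eq:orbit}, $V_{\rm f}\ge0$. For $u=\xi$ we have $a^\top(z^+-z)=\xi-d^\top z$, so $\ell+V_{\rm f}(x^+)-V_{\rm f}(x)$ equals
\[
\xi^2+(z_0-h\xi)^2-\frac7h(z_0-h\xi)-2\xi+2d^\top z .
\]
This vanishes at $(1,\hat a)$, because $2d^\top\hat a=\sum_k(a_k^2-a_{k-1}^2)=1$, where $a_{-1}=0$. At every other orbit point it is at most $(1+4-7-2+4)\xi=0$. The expression is convex, so (T) holds on all of $\mathbb X_{\rm f}$.

The predicted value $\xi_N$ depends linearly on $x$ and not on the plan. Feasible plans obey $0\le u_k\le2\xi_N$. Hence $V(x)\to0$ as $x\to0$, and Assumption~\ref{as:1} holds.

At the state $(1,h\one)$, all predicted state costs vanish and $x_N=(1,u)$. On feasible plans, $J=\|u-a\|^2+\text{const}$, so $u^\star=a$. The feasible plan $\hat a$ has the gap $\|d\|^2/4$ and satisfies~\eqref{eq:crit} by~\eqref{eq:extremal}. Its first input $h$ leaves the state unchanged.

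(b) Take $x^+=(1+\delta)x+u$, $Q=\delta^3$, and $R=1$, with $\delta\downarrow0$. Then $P=2\delta+O(\delta^2)$ and $K=-2\delta+O(\delta^2)$. Hence $S=(\beta^2\delta^2+O(\delta^3))x^2$.

For $0<\sigma<\beta$, consider the plan that applies $u_0=-(2-\sigma)\delta x$ and then follows the LQR law. Its gap is
\[
(1+P)(u_0-Kx)^2=(\sigma^2\delta^2+O(\delta^3))x^2,
\]
so~\eqref{eq:crit} holds for small $\delta$. The closed loop is $x^+=(1-(1-\sigma)\delta)x$, which diverges if $\sigma>1$. If $\sigma<1$, its total cost divided by $Px(0)^2$ tends to $(2-\sigma)^2/(4(1-\sigma))$. Now let $\sigma\uparrow\beta$. The case $\beta=0$ is exact LQR.
\end{proof}

In part (b), $g/V=O(\delta)$. Thus no positive tolerance on the ordinary relative gap $g/V$ is safe for all plants. The terminal penalty must be left out of the reference value.

\subsection{Fixed number of iterations}

Suppose that the solver, started from $u^0$, returns a plan with
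\begin{equation}\label{eq:solver}
J(\hat u;x)-V(x)\le\rho\,\|u^0-u^\star\|^2 .
\end{equation}

\begin{corollary}\label{cor:budget}
Let Assumptions~\ref{as:1} and~\ref{as:2} and~\eqref{eq:solver} hold, and let $\bar\epsilon$ be given by~\eqref{eq:thresholds}. Then~\eqref{eq:cum} holds with equal weights $\epsilon<\bar\epsilon$, so that Theorem~\ref{thm:main} applies, in both of the following cases:
\begin{itemize}
\item cold start $u^0(t)=0$ and $\rho<\bar\epsilon$, with $\epsilon=\rho$;
\item any warm start with $u^0(0)=0$ and $\|u^0(t)\|\le\|\hat u(t-1)\|$, and $\rho\le\bar\epsilon/7$, with $\epsilon=4\rho/(1-\sqrt\rho)^2$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $R\succeq I$, we have $\|u^\star\|^2\le\sum_k\|w_k^\star\|^2$, which proves the first case. In the second case, \eqref{eq:growth} and~\eqref{eq:solver} give
\[
\sqrt{g(t)}\le\sqrt\rho\,\big(\|u^\star(t)\|+\|u^\star(t-1)\|+\sqrt{g(t-1)}\big),
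\]
where terms at time $-1$ are zero. Taking Euclidean norms over $0\le t\le T$ and rearranging gives~\eqref{eq:cum}. Finally, $\rho\le\bar\epsilon/7\le1/28$ implies $\epsilon<\bar\epsilon$.
\end{proof}

The second case includes reusing the previous plan, either unshifted or shifted and padded with zero.

In the examples, $J(\cdot\,;x)$ is the sum of a smooth function $f$ and the indicator of a closed convex set $\mathbb U$, which may depend on $x$. We assume that $f-\|\cdot\|^2$ is convex and that $\nabla f$ is $2\chi$-Lipschitz, with $\chi>1$. For the condensed quadratic cost $f=u^\top Hu-2b^\top u+\text{const}$, one can take any $\chi\ge\|H\|$.

\begin{example}[Projected gradient descent, PGDM]
Let $u^+=\mathrm{Proj}_{\mathbb U}(u-\nabla f(u)/(2\chi))$. This point minimizes the upper model $f(u)+\nabla f(u)^\top(\cdot-u)+\chi\|\cdot-u\|^2$ over $\mathbb U$. Comparing it with $u^\star$ gives the standard inequality
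\begin{equation}\label{eq:pg}
J(u^+)-V\le(\chi-1)\|u-u^\star\|^2-\chi\|u^+-u^\star\|^2 .
\end{equation}
Put $\kappa=1-1/\chi$, multiply~\eqref{eq:pg} at step $j$ by $\kappa^{-j}/\chi$, and sum over $j=1,\dots,m$. The right sides telescope and $J$ is nonincreasing, so $\rho=1/(\kappa^{-m}-1)$. Under (R), the condition $\rho<\bar\epsilon$ is exactly~\eqref{eq:headline}.
\end{example}

\begin{example}[Restarted fast gradient method, FGM]\label{ex:fgm}
After $n$ steps, FISTA satisfies~\eqref{eq:solver} with $\rho=4\chi/(n+1)^2$ \cite[Thm.~4.4]{Beck2009}. Restart it every $\lfloor4\sqrt\chi\rfloor$ steps. By~\eqref{eq:growth}, $j$ rounds give $\rho<4^{-j}$. Since $\bar\epsilon\ge(2N+1)^{-2}$, the budget
\begin{equation}\label{eq:upper}
\overline m=\lfloor4\sqrt\chi\rfloor\,\lceil\log_2(2N+1)\rceil
\end{equation}
suffices from a cold start under both (T) and (R). Two more rounds cover the warm starts of Corollary~\ref{cor:budget}.
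\end{example}

\begin{example}[Linearly convergent methods and ADMM]
Suppose that $\|u^m-u^\star\|\le C\kappa^m\|u^0-u^\star\|$, where $u^m$ need not be feasible. By~\eqref{eq:pg}, one final PGDM step gives $\rho=\chi C^2\kappa^{2m}$.

For ADMM applied to the splitting of $f$ and $\mathbb U$, take the penalty $2\sqrt\chi$, the initial projected variable $u^0$, and the initial multiplier $-\nabla f(u^0)$. The first point to be projected is $\Psi(u^0)$, where $\Psi=I-\nabla f/(2\sqrt\chi)$ is $(\sqrt\chi-1)$-Lipschitz. The later ones follow the Douglas--Rachford iteration, which contracts to $\Psi(u^\star)$ with factor $\kappa=\sqrt\chi/(\sqrt\chi+1)$~\cite{Giselsson2017}. The projected iterates therefore satisfy the hypothesis with $C=\sqrt\chi$.
\end{example}

\begin{remark}[State constraints with simple projections]
Hard state constraints make the projection onto $\mathbb U$ expensive. Under (R), this can be avoided. Let $\mathbb X_\delta$ be a closed convex neighborhood of the origin whose closed $\delta$-neighborhood lies in the state constraint set $\mathbb X$. Replace the constraint by the stage penalty $(c/\delta^2)\operatorname{dist}(x,\mathbb X_\delta)^2$. This increases $\chi$ by at most $c\|\Phi\|^2/\delta^2$, where $\Phi$ maps plans to predicted states. If the penalized problem has $\Gamma V(x(0))<\min(c,\bar V)$, then~\eqref{eq:perf} keeps every penalty below $c$. Hence $x(t)\in\mathbb X$ holds exactly for all $t$.
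\end{remark}

\begin{remark}[An absolute tolerance]\label{rem:abs}
Under (R), let $\varphi$ be the indicator of a set containing $\{\|x\|_Q^2+\|u\|_R^2\le r^2\}$. If the LQR plan is feasible, it is optimal and can be applied. Otherwise $\|w_k^\star\|\ge r$ for some $k$, since an optimum with no active constraint is the unconstrained optimum. In that case, any feasible plan with duality gap at most $\epsilon r^2$ satisfies~\eqref{eq:crit} with equal weights $\epsilon$.
\end{remark}

\section{Necessary Number of Iterations}

Theorem~\ref{thm:sharp} uses adversarial errors, so an actual solver might still need far fewer iterations than~\eqref{eq:upper}. We now exclude this for gradient methods.

Let $\mathcal P(N,\chi)$ be the class of unconstrained problems ($\varphi=0$) with a quadratic terminal penalty that satisfy Assumption~\ref{as:1}, (T), $R=I$, and $\|H\|\le\chi$. Following~\cite{Nesterov2004}, a \emph{cold-started gradient-span method} with $m$ iterations chooses
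\[
u^0=0,\qquad u^j\in\operatorname{span}\{\nabla J(u^0),\dots,\nabla J(u^{j-1})\},
\]
and returns $u^m$. Hence
\begin{equation}\label{eq:krylov}
\hat u=p(H)b\quad\text{for a polynomial $p$ of degree less than $m$}.
\end{equation}
The coefficients may depend on the plant, the state, and the entire past. The class contains the gradient, heavy-ball, fast gradient, and conjugate gradient methods, with any rule for their scalar step sizes.

We construct a problem in which the applied inputs cancel on one mode of the plant, whatever $p$ is. The cancellation comes from the following identity.

\begin{proposition}\label{prop:quad}
Let $N\ge1$, $\chi>66$, and
\begin{equation}\label{eq:lower}
1\le m\le\tfrac1{128}\sqrt{\chi-66}\,(4+\log N).
\end{equation}
There are an integer $n$, vectors $c,y\in\mathbb R^n$, and a lower triangular block Toeplitz matrix $M$ with $N\times N$ blocks of size $n$, such that $\|M\|^2\le\chi-2$, $\|c\|^2+\|y\|^2<1$, and
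\begin{equation}\label{eq:identity}
(e_0\otimes c)^\top q(MM^\top)M(\one\otimes y)=2q(0)
\end{equation}
for every polynomial $q$ of degree less than $m$.
\end{proposition}

\begin{proof}
We start from Landau's bounded analytic function with a large partial sum~\cite{Landau1913}. Let $l(z)=\sum_{j<N}l_jz^j$, where $l_j=4^{-j}\binom{2j}j$. The coefficients are positive and strictly decreasing, so $l$ has no zero in the closed unit disc. Therefore $\theta(z)=z^{N-1}l(1/z)/l(z)$ is analytic there and has modulus one on the circle. The lower triangular Toeplitz matrix $Y$ formed from its first $N$ Taylor coefficients has $\|Y\|\le1$.

The number $\Lambda=e_{N-1}^\top Y\one$ is the coefficient of $z^{N-1}$ in $\theta(z)/(1-z)$. Since $l(z)^2=1/(1-z)+O(z^N)$, it equals the same coefficient of $\theta l^2=z^{N-1}l(1/z)l(z)$. Using $l_j^2\ge1/(4j)$ for $j\ge1$,
\[
\textstyle\Lambda=\sum_{j<N}l_j^2\ge1+\frac14\log N .
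\]
With $\nu=\sqrt{\chi-66}$, condition~\eqref{eq:lower} gives $m\le\nu\Lambda/32$.

For $|\sigma|\le1$ define the two-channel matrix
\[
M_\sigma=\begin{bmatrix}\sqrt{32}\,I&0\\ \sqrt{32}\,e_{N-1}e_0^\top&\sigma\nu Y\end{bmatrix}.
\]
Its four blocks are lower triangular Toeplitz, and $\|M_\sigma\|^2\le64+\nu^2=\chi-2$. The function
\[
\psi(\sigma)=\begin{bmatrix}e_0\\0\end{bmatrix}^\top q(M_\sigma M_\sigma^\top)M_\sigma\begin{bmatrix}0\\\one\end{bmatrix}
\]
is a polynomial of degree at most $2m-1$. We have $M_\sigma(0,\one)=\sigma\nu(0,Y\one)$. The vectors $(e_0,e_{N-1})$ and $(e_0,-e_{N-1})$ are eigenvectors of $M_0M_0^\top$ with eigenvalues $64$ and $0$. Consequently,
\[
\psi'(0)=\tfrac12\nu\Lambda\,\big(q(64)-q(0)\big).
\]

Bernstein's inequality states that $|\psi'(0)|\le(2m-1)\max_{[-1,1]}|\psi|$ for all polynomials of this degree. By duality in this finite-dimensional space, there are finitely many nodes $\sigma_i\in[-1,1]$ and weights $\alpha_i$, independent of $\psi$, with $\psi'(0)=\sum_i\alpha_i\psi(\sigma_i)$ and $\sum_i|\alpha_i|\le2m-1$. Hence
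\begin{equation}\label{eq:combination}
2q(0)=\frac14\cdot8q(64)-\frac4{\nu\Lambda}\sum_i\alpha_i\psi(\sigma_i).
\end{equation}
Here $8q(64)=e_0^\top q(M_*M_*^\top)M_*\one$ for the one-channel matrix $M_*=8I$. The coefficients of $8q(64)$ and the $\psi(\sigma_i)$ in~\eqref{eq:combination} have total absolute value at most $1/4+4(2m-1)/(\nu\Lambda)<1/2$.

Let $M$ be the direct sum of $M_*$ and all $M_{\sigma_i}$, with coordinates ordered by time. For a summand with coefficient $\alpha$, put $\operatorname{sign}(\alpha)\sqrt{|\alpha|}$ in its first channel of $c$ and $\sqrt{|\alpha|}$ in its last channel of $y$. Set all other entries to zero. Then $\|c\|^2+\|y\|^2<1$, and~\eqref{eq:combination} becomes~\eqref{eq:identity}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $N\ge1$, $\chi>66$, and~\eqref{eq:lower} hold. There is one problem in $\mathcal P(N,\chi)$ with arbitrarily small initial states from which no cold-started gradient-span method with $m$ iterations per sample drives the state to zero.
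\end{theorem}

\begin{proof}
Take $M,c,y$ from Proposition~\ref{prop:quad}, and let $K_0,\dots,K_{N-1}$ be the first block column of $M$. The input is $(v,\mu)\in\mathbb R\times\mathbb R^n$. The state consists of $\xi\in\mathbb R$ and three registers of length $N$, with entries $s_k\in\mathbb R$ and $z_k,\zeta_k\in\mathbb R^n$. With $\eta=s_0-2\xi+c^\top z_0$ and $\zeta_N:=-\xi y$, the dynamics are
\begin{align*}
\xi^+&=\xi+\delta\eta,&s^+&=(s_1,\dots,s_{N-1},v+2\xi),\\
\zeta_k^+&=\zeta_{k+1}+K_{N-1-k}^\top\mu,&z^+&=(z_1,\dots,z_{N-1},\mu).
\end{align*}
The costs are
\begin{align*}
\ell&=\delta\xi^2+v^2+\|\mu\|^2,\\
V_{\rm f}&=\xi^2/\delta+\|s\|^2+\|z\|^2+\|\zeta\|^2 .
\end{align*}

First, we check that this problem lies in $\mathcal P(N,\chi)$. If $\xi$ and the inputs vanish identically, the registers empty in $N$ steps, so detectability holds. For $v=-\xi$ and $\mu=0$, expanding gives
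\begin{align*}
\ell+V_{\rm f}(x^+)-V_{\rm f}(x)={}&\delta(\xi^2+\eta^2)-(s_0-\xi)^2\\
&-\|z_0-\xi c\|^2-\|\zeta_0\|^2\\
&-(1-\|c\|^2-\|y\|^2)\xi^2 .
\end{align*}
The terms without $\delta$ form a negative definite quadratic form in $(\xi,s_0,z_0,\zeta_0)$. Hence (T) holds for small $\delta>0$.

The predictions $\xi_0,\dots,\xi_N$ do not depend on the plan, because inputs need $N$ steps to pass through the registers. Write $\boldsymbol\xi=(\xi_0,\dots,\xi_{N-1})$, and let $\mathbf v,\boldsymbol\mu$ be the planned inputs. The terminal registers are $s=\mathbf v+2\boldsymbol\xi$, $z=\boldsymbol\mu$, and $\zeta=M^\top\boldsymbol\mu-\boldsymbol\xi\otimes y$. Therefore
\[
H=\begin{bmatrix}2I&0\\0&2I+MM^\top\end{bmatrix},\qquad
b=\begin{bmatrix}-2\boldsymbol\xi\\M(\boldsymbol\xi\otimes y)\end{bmatrix},
\]
and $\|H\|\le\chi$.

Secondly, consider the affine set
\[
\mathbb M=\{x:\ \xi=1,\ \ s_k+c^\top z_k=2\text{ for all }k\}.
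\]
On $\mathbb M$ we have $\eta=0$ and $\boldsymbol\xi=\one$. Let the returned plan be~\eqref{eq:krylov}, and put $q(\lambda)=p(2+\lambda)$. The applied input satisfies $v=-2q(0)$. By~\eqref{eq:identity}, it also satisfies $c^\top\mu=2q(0)$. The new register entries thus obey $(v+2)+c^\top\mu=2$, and the next state lies in $\mathbb M$. Hence $\xi(t)=1$ for all $t$. The same argument applies to every nonzero multiple of $\mathbb M$.
\end{proof}

Together with Example~\ref{ex:fgm}, this settles the order of the best budget. Uniformly for $\chi\ge67$ and $N\ge1$, the least number of iterations with which a cold-started gradient-span method stabilizes all of $\mathcal P(N,\chi)$ is
\[
\Theta\big(\sqrt\chi\,\log(N+1)\big).
\]

Carrying iterates between samples, as in time-distributed optimization~\cite{Liao2022}, does not improve this order. Consider a method that stores finitely many plan-sized vectors, initially zero. Suppose that its $m$ query points, its output, and its new memory are fixed scalar linear combinations of the stored vectors and the gradients evaluated so far. We call it a \emph{fixed-coefficient method with unshifted memory}. Stored momentum terms are allowed.

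\begin{theorem}[Warm starts]\label{thm:warm}
Let $N\ge1$, $\chi>66$, and~\eqref{eq:lower} hold. For every fixed-coefficient method with unshifted memory and $m$ gradient evaluations per sample, there is a problem in $\mathcal P(N,\chi)$ with an initial state from which the plant state does not converge to zero.
\end{theorem}

\begin{proof}
On the problem of Theorem~\ref{thm:lower}, the state and the memory evolve linearly. Denote the blocks of the closed-loop matrix by $\mathcal A_{ij}$, and put
\[
\mathcal A(\lambda)=\begin{bmatrix}\mathcal A_{11}&\mathcal A_{12}\\\lambda\mathcal A_{21}&\lambda\mathcal A_{22}\end{bmatrix},\qquad\lambda\in\mathbb C .
\]
Fix $x(0)\in\mathbb M$, and let $\xi_t(\lambda)$ be the $\xi$-component of $\mathcal A(\lambda)^t(x(0),0)$. The choice $\lambda=0$ erases the memory at each sample. Hence $\xi_t(0)=1$ by the previous proof.

For $|\omega|=1$, consider the complex plant $x^+=\omega(Ax+Bu)$ with the same weights, regarded as a real plant of twice the dimension. The unitary substitution $u_k=\omega^k\tilde u_k$ turns its cost into the original one and fixes the first input. Detectability and (T) are preserved, so this problem lies in $\mathcal P(N,\chi)$. After the same substitution in the memory, its closed-loop matrix is $\omega\mathcal A(\bar\omega)$. It thus suffices to find $|\lambda|=1$ with $\xi_t(\lambda)\not\to0$.

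Write $\sum_t\xi_t(\lambda)z^t=\mathsf n(z,\lambda)/\mathsf d(z,\lambda)$ with coprime polynomials. The denominator divides $\det(I-z\mathcal A(\lambda))$, so we may normalize $\mathsf d(0,\lambda)\equiv1$. Let $r(\lambda)$ be the largest reciprocal modulus of a zero of $\mathsf d(\cdot,\lambda)$, or $0$ if there is none. This is the spectral radius of a companion matrix that is polynomial in $\lambda$. It is therefore continuous and subharmonic~\cite{Vesentini1968}.

At $\lambda=0$ the series is $1/(1-z)$, so $r(0)\ge1$. The mean value inequality gives $r(\lambda)\ge1$ at infinitely many points of the unit circle. Coprime polynomials in two variables have finitely many common zeros. At one of these points, the series therefore has a pole in $|z|\le1$. A rational series with such a pole has coefficients that do not tend to zero.
\end{proof}

Some restriction on the warm start is unavoidable. Under (T), shifting a feasible plan and appending the terminal controller gives nominal convergence without any iterations~\cite{Scokaert1999}.

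\section{Numerical Case Study}

We evaluate the formulas for the double-integrator benchmark of~\cite{Fedorova2023}. It uses design (R) with $N=10$, $R=1$, and $|u|\le1$. We take the smoothness and strong convexity constants $3200$ and $2$ reported there, which correspond to $\chi=1600$. No simulation or enumeration of initial conditions is involved.

The threshold is $\bar\epsilon=1/40$. The choice $\epsilon=10^{-3}$ gives $\beta=0.2$ and $\Gamma=1.0125$. Table~\ref{tab:budgets} lists the resulting cold-start budgets. They are valid for every initial state with $\Gamma V(x(0))<\bar V$, where $\Gamma$ corresponds to the tolerance achieved.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Sufficient budgets for $N=10$ and $\chi=1600$.}
\label{tab:budgets}
\begin{tabular}{|c||c|c|}
\hline
Method & Stability & Loss at most $1.25\,\%$\\
\hline\hline
PGDM & 5\,940 & 11\,051\\
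Restarted FGM & 480 & 800\\
ADMM, then one PGDM step & 374 & 439\\
\hline
\end{tabular}
\end{table}

Remark~\ref{rem:abs} applies with $r=1$. Suppose that the LQR plan is used when it is feasible, and that any feasible plan with duality gap at most $10^{-3}$ is accepted otherwise. On the same sublevel set, the closed-loop cost then exceeds $V(x(0))$ by at most $1.25\,\%$. This remains true for any other $A$, $B$, and $Q$ satisfying the assumptions.

The counts $172$ and $14$ in~\cite{Fedorova2023} are smaller, but they are not comparable certificates. Their derivation uses $|V(x)-V(x')|\le\frac{\eta_2}2\|x-x'\|^2$ on a ball around the origin, an inequality that only a constant function satisfies. No part of that argument is used here.

\section{Conclusions}

The accuracy needed to stabilize every convex linear MPC design depends only on the horizon, provided that the gap of a feasible plan is measured against the running cost of the optimal plan. The sharp tolerance is $\sin^2\frac\pi{4N+2}$ under standard terminal conditions. It is $1/(4N)$ on a sublevel set for the Riccati design. These tolerances cover state constraints and give fixed budgets without constants of the value function or the control law. Under standard terminal conditions, the resulting order $\sqrt\chi\log(N+1)$ is optimal among cold-started gradient-span methods.

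The analysis is nominal and assumes exact arithmetic. The example in Theorem~\ref{thm:sharp}(a) has a convex but nonquadratic terminal cost. The iteration lower bound uses a large multi-input plant with semidefinite $Q$ under (T). It does not cover the Riccati design, matrix preconditioning, ADMM, or shifted warm starts, and we leave the optimal budgets in those cases open.

\begin{thebibliography}{99}
\bibitem{Mayne2000} D. Q. Mayne, J. B. Rawlings, C. V. Rao, and P. O. M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, 2000.
\bibitem{McGovern1999} L. K. McGovern and E. Feron, ``Closed-loop stability of systems driven by real-time, dynamic optimization algorithms,'' in \emph{Proc. IEEE CDC}, 1999.
\bibitem{Rubagotti2014} M. Rubagotti, P. Patrinos, and A. Bemporad, ``Stabilizing linear model predictive control under inexact numerical optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
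\bibitem{Liao2022} D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra, ``An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{Karapetyan2023} A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, ``On the finite-time behavior of suboptimal linear model predictive control,'' arXiv:2305.10085, 2023.
\bibitem{Shi2022} J. Shi, Y. Jiang, J. Oravec, and B. Houska, ``Parallel MPC for linear systems with state and input constraints,'' arXiv:2207.00037, 2022.
\bibitem{Giselsson2014} P. Giselsson and A. Rantzer, ``On feasibility, stability and performance in distributed model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{Pavlov2019} A. Pavlov, I. Shames, and C. Manzie, ``Early termination of NMPC interior point solvers: Relating the duality gap to stability,'' in \emph{Proc. ECC}, 2019.
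\bibitem{Wu2023} L. Wu and R. D. Braatz, ``A direct optimization algorithm for input-constrained MPC,'' arXiv:2306.15079, 2023.
\bibitem{Wu2025} L. Wu, W. Xiao, and R. D. Braatz, ``EIQP: Execution-time-certified and infeasibility-detecting QP solver,'' arXiv:2502.07738, 2025.
\bibitem{Fedorova2023} K. Fedorov\'a, Y. Jiang, J. Oravec, C. N. Jones, and M. Kvasnica, ``A generalized stopping criterion for real-time MPC with guaranteed stability,'' arXiv:2309.04444, 2023.
\bibitem{Nesterov2004} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Limon2006} D. Limon, T. Alamo, F. Salas, and E. F. Camacho, ``On the stability of constrained MPC without terminal constraint,'' \emph{IEEE Trans. Autom. Control}, vol.~51, 2006.
\bibitem{Fan1955} K. Fan, O. Taussky, and J. Todd, ``Discrete analogs of inequalities of Wirtinger,'' \emph{Monatsh. Math.}, vol.~59, 1955.
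\bibitem{Safonov1977} M. G. Safonov and M. Athans, ``Gain and phase margin for multiloop LQG regulators,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{Beck2009} A. Beck and M. Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\bibitem{Giselsson2017} P. Giselsson and S. Boyd, ``Linear convergence and metric selection for Douglas--Rachford splitting and ADMM,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{Landau1913} E. Landau, ``Absch\"atzung der Koeffizientensumme einer Potenzreihe,'' \emph{Arch. Math. Phys.}, vol.~21, 1913.
\bibitem{Vesentini1968} E. Vesentini, ``On the subharmonicity of the spectral radius,'' \emph{Boll. Un. Mat. Ital.}, 1968.
\bibitem{Scokaert1999} P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, ``Suboptimal model predictive control (feasibility implies stability),'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
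\end{thebibliography}

\end{document}
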